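\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\newcommand{\goff}{\gamma_{\mathrm{off}}}

\begin{document}

\title{A Short Proof of Safety and Non-Zeno Behavior for Event-Triggered Topology Switching in Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wei, Cheng, Clark, and Sinopoli that their decentralized topology-switching protocol is safe and non-Zeno. The hypotheses are theirs: the plant is linear with bounded disturbances, the initial state and estimation error lie in certified sets, two sum-of-squares conditions hold, a recovery inequality holds whenever all agents are connected, and each agent knows its connected component without delay. We exclude Zeno behavior by measuring how long an agent stays disconnected, which removes the analysis of recovery times and waiting intervals. Safety follows from one growth estimate for the estimation error and one elementary comparison lemma. The proof uses a single property of the disconnection rule: an agent leaves the network only when its own certificate is at most the release threshold. Under the same hypotheses, the theorem therefore also holds without a waiting time and with asynchronous disconnection.
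\end{abstract}

\begin{IEEEkeywords}
Event-triggered control, multi-agent systems, barrier functions, hysteresis, Zeno behavior.
\end{IEEEkeywords}

\section{Introduction}

Robot teams~\cite{wang} and interconnected microgrids~\cite{gholami} are controlled by agents that each measure only part of the system, although their operating limits involve the joint state. An agent that acts on a poor estimate of that state can drive the system past those limits. Barrier functions certify that a safe set is forward invariant~\cite{ames}, and their robust variants tolerate estimation errors up to a specified size~\cite{cosner}.

Keeping the error within that size generally requires communication. Event-triggered control limits the number of transmissions~\cite{tabuada,nowzari}, but usually leaves every agent attached to the network. Griffioen et al.~\cite{griffioen} let agents detach altogether, in order to reduce their exposure to attacks, and proved a stability guarantee. Wei, Cheng, Clark, and Sinopoli~\cite{weiconf} obtained a safety guarantee by giving each agent a certificate that bounds the estimation error. An agent connects when its certificate reaches $1$ and becomes ready to disconnect when the certificate is at most a release threshold $\goff<1$.

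In~\cite{wei}, the same authors constructed certificates that avoid enumerating the unknown topologies. Their main result~\cite[Theorem~1]{wei} concerns a linear plant with bounded disturbances, whose agents know their own connected components. It states that the protocol is safe and non-Zeno if the initial state and error lie in certified sets, two sum-of-squares (SOS) conditions hold, and a recovery inequality holds under full connectivity. The proof is developed through seven lemmas, two propositions, and two appendices. Zeno behavior is excluded by showing that every \emph{connected} period is long. This takes a trace estimate on all feasible recovery rates, a resulting lower bound on the recovery time, and a waiting timer that imposes the same bound under partial connectivity.

In this work, we show instead that every \emph{disconnected} period is long. During such a period, the certificate must climb from at most $\goff$ to $1$, and it obeys a fixed scalar equation that does not depend on what the other agents do. The paper makes three contributions.
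\begin{itemize}
\item We prove the non-Zeno property from the gap between the two thresholds, without the trace estimate, the recovery time, or the timer.
\item We prove safety from one growth estimate and one comparison lemma. The argument needs no Dini derivatives, closed-form certificates, or external invariance theorem.
\item We obtain~\cite[Theorem~1]{wei}, under its original hypotheses, for every disconnection rule that releases an agent only when its own certificate is at most $\goff$.
\end{itemize}

The model, the certificates, and the matrix estimates behind Lemma~\ref{lem:growth} come from~\cite{griffioen,weiconf,wei}. The observation that one disconnected agent suffices to bound the global error is from~\cite{weiconf,wei}. The conference paper~\cite{weiconf} treats a different, measurement-dependent certificate and a release rule with no timer. Its abstract announces the exclusion of Zeno behavior, while~\cite{wei} lists a proof of that property among its additions. Our tools are also standard. Dividing a threshold gap by a growth rate is in the tradition of event-triggered control~\cite{tabuada} and hysteresis switching~\cite{hespanha}, and it was recently applied to a reset observer in~\cite{kant}. Proving invariance from a differential inequality that also holds outside the safe set follows~\cite{kong,konda}. Our contribution is to show that these tools suffice for the theorem of~\cite{wei}.

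Section~II describes the model and the comparison lemma. Section~III reduces state safety to a bound on the estimation error. Section~IV defines the protocol and proves the theorem. Section~V concludes.

\section{Model and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, and $\He(X)\triangleq X+X^\top$. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_{\max}$ is the largest eigenvalue. The set $\Sigma[\cdot]$ consists of the sums of squares of polynomials in the listed variables. Solutions of differential equations are locally absolutely continuous and satisfy their equations almost everywhere (a.e.).

\subsection{System Model}

The agents $i\in\mathcal N\triangleq\{1,\ldots,N\}$ control and observe the plant
\[
\dot x=Ax+\sum_{i\in\mathcal N}B_iu_i+w,\qquad y_i=C_ix+v_i,
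\]
where $x\in\mathbb R^n$. The disturbance $w$ and the stacked noise $v=[v_1^\top,\ldots,v_N^\top]^\top$ are measurable and satisfy
\begin{equation}\label{eq:noise}
w^\top Q_ww\le1,\qquad v^\top R_vv\le1
\end{equation}
at all times, with $Q_w\succ0$ and $R_v=\diag(R_{v,1},\ldots,R_{v,N})\succ0$.

\subsection{Communication Model}

Each agent is in either \emph{connected} or \emph{disconnected} mode, and $\Psi(t)$ is the set of agents in connected mode. At a switching time, the modes take their new values. The active edges form an undirected graph on $\mathcal N$ whose Laplacian $\mathcal L(t)$ is measurable in $t$. Both endpoints of an active edge must belong to $\Psi(t)$.

A \emph{full-connectivity interval} is a maximal interval on which $\Psi(t)=\mathcal N$. As in~\cite{wei}, the graph on such an interval is connected and constant. Its Laplacian $\mathcal L_{\mathrm{fc}}$ may differ from one interval to the next.

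Let $\mathcal R_i(t)$ be the vertex set of the connected component containing $i$. In particular, $\mathcal R_i=\{i\}$ if agent $i$ has no active neighbor, whatever its mode. Let $\mathcal L^{(i)}(t)\in\mathbb R^{N\times N}$ be the Laplacian obtained by deleting all edges outside this component. Agent $i$ knows $\mathcal R_i(t)$ and $\mathcal L^{(i)}(t)$ at time $t$.

\subsection{State Estimation and Error Dynamics}

Following~\cite{griffioen}, agent $i$ applies $u_i=K_i\hat x_i$ and runs the observer
\[
\dot{\hat x}_i=A_{bk}\hat x_i+\bar L_i(y_i-C_i\hat x_i)+\eta\sum_{j\sim i}(\hat x_j-\hat x_i).
\]
Here $A_{bk}\triangleq A+\sum_jB_jK_j$, $\eta\ge0$, and the sum in the observer ranges over the active neighbors of $i$. Given matrices $\hat L_i$ and $L_i$, the gain is $\bar L_i=\hat L_i$ if $i$ has no active neighbor and $\bar L_i=NL_i$ otherwise.

Stack the errors $x-\hat x_i$ into $e\in\mathbb R^{Nn}$. Set $E\triangleq[B_1K_1\ \cdots\ B_NK_N]$, $\mathcal I\triangleq[I_n\ \cdots\ I_n]^\top$, and $J(\mathcal L)\triangleq\diag(\bar L_1,\ldots,\bar L_N)$. Substitution gives
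\begin{align}
\dot x&=A_{bk}x-Ee+w,\label{eq:x}\\
\dot e&=A_e(\mathcal L)e+\mathcal Iw-J(\mathcal L)v,\label{eq:e}
\end{align}
where
\begin{equation}\label{eq:Ae}
\begin{aligned}
A_e(\mathcal L)\triangleq{}&I_N\otimes A_{bk}-\mathcal IE-\eta\,\mathcal L\otimes I_n\\
&-J(\mathcal L)\diag(C_1,\ldots,C_N).
\end{aligned}
\end{equation}

\subsection{Comparison Lemma}

We use the following classical form of Gr\"onwall's argument for both the state and the estimation error.

\begin{lemma}\label{lem:comparison}
Let $f$ be absolutely continuous on $[t_0,t_1]$ with $f(t_0)\le0$. Suppose there are $\kappa\in\mathbb R$ and $\varepsilon>0$ such that $\dot f\le\kappa f$ a.e.\ on the set where $0<f<\varepsilon$. Then $f\le0$ on $[t_0,t_1]$.
\end{lemma}

\begin{IEEEproof}
Otherwise $f$ takes some value $m\in(0,\varepsilon)$. Let $s_1$ be the first time it does so, and let $s_0$ be the last zero of $f$ before $s_1$. Then $0<f<\varepsilon$ on $(s_0,s_1)$, so $\exp(-\kappa t)f(t)$ is nonincreasing on $[s_0,s_1]$. This is impossible, because that function is zero at $s_0$ and positive at $s_1$.
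\end{IEEEproof}

\section{Problem Formulation}

\subsection{Problem Setup}

Let $h$ and $b$ be polynomials on $\mathbb R^n$, let $P_e\succ0$, and put $\bar P\triangleq I_N\otimes P_e$ and $V_e(e)\triangleq e^\top\bar Pe$. The safe set, the barrier set, and the error-safe set are
\begin{gather*}
\mathcal C\triangleq\{x:h(x)\ge0\},\qquad\mathcal B\triangleq\{x:b(x)\ge0\},\\
\Omega\triangleq\{e:V_e(e)\le1\}.
\end{gather*}
Let $\alpha_b$ be continuous and strictly increasing on an open interval containing $0$, with $\alpha_b(0)=0$ and with $\alpha_b(b(x))$ polynomial in $x$. Define
\[
g_b(x,e,w)\triangleq\nabla b(x)^\top(A_{bk}x-Ee+w)+\alpha_b(b(x)).
\]

\subsection{Sufficient Conditions for State Safety}

The SOS conditions of~\cite{wei} require multipliers $s_b,s_\Phi,s_w\in\Sigma[x,e,w]$ and $s_h\in\Sigma[x]$ such that
\begin{subequations}\label{eq:sos}
\begin{gather}
\begin{aligned}
g_b-s_bb&-s_\Phi(1-V_e)\\
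&-s_w(1-w^\top Q_ww)\in\Sigma[x,e,w],
\end{aligned}\label{eq:sos-a}\\
h-s_hb\in\Sigma[x].\label{eq:sos-b}
\end{gather}
\end{subequations}

\begin{proposition}\label{prop:state}
If \eqref{eq:sos} holds, $x(0)\in\mathcal B$, and $e(t)\in\Omega$ for all $t\ge0$, then $x(t)\in\mathcal B\subseteq\mathcal C$ for all $t\ge0$.
\end{proposition}

\begin{IEEEproof}
Fix $t_1>0$. Since $x$, $e$, and $w$ are bounded on $[0,t_1]$, we have $s_b\le\kappa$ there for some $\kappa$. Put $f(t)\triangleq-b(x(t))$, and choose $\varepsilon>0$ so that $\alpha_b$ is defined on $(-\varepsilon,0]$. Along the trajectory, \eqref{eq:sos-a} gives $g_b\ge s_bb=-s_bf$, whatever the sign of $b$. By \eqref{eq:x}, a.e.\ on the set where $0<f<\varepsilon$,
\[
\dot f=\alpha_b(-f)-g_b\le s_bf\le\kappa f.
\]
Lemma~\ref{lem:comparison} gives $x(t_1)\in\mathcal B$. On $\mathcal B$, \eqref{eq:sos-b} gives $h\ge s_hb\ge0$.
\end{IEEEproof}

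The remaining task concerns only the error and the switching times.

\begin{problem}\label{prob}
Given $e(0)\in\Omega$ and the recovery condition \eqref{eq:recovery} below, show that under the protocol of~\cite{wei}
\begin{enumerate}
\item[(i)] $e(t)\in\Omega$ for all $t\ge0$, and
\item[(ii)] every bounded time interval contains finitely many mode changes, that is, the protocol is non-Zeno.
\end{enumerate}
\end{problem}

\section{Topology-Switching Protocol}

We first bound the growth of the error radius $r(t)\triangleq\|\bar P^{1/2}e(t)\|$ by a rate that agent $i$ can evaluate. We then define the certificates and switching rules from this rate, and solve Problem~\ref{prob}.

\subsection{Recovery Condition and Error Bound}

The \emph{recovery condition} of~\cite{wei} is that each full-connectivity interval has scalars $\alpha>0$ and $\beta_w,\beta_v\ge0$ satisfying
\begin{subequations}\label{eq:recovery}
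\begin{gather}
\begin{bmatrix}
\He(\bar PA_e)+\alpha\bar P&\bar P\mathcal I&-\bar PJ\\
\mathcal I^\top\bar P&-\beta_wQ_w&0\\
-J^\top\bar P&0&-\beta_vR_v
\end{bmatrix}\preceq0,\label{eq:lmi}\\
\beta\triangleq\beta_w+\beta_v<\alpha\goff.\label{eq:beta}
\end{gather}
\end{subequations}
Here $A_e$ and $J$ are evaluated at $\mathcal L_{\mathrm{fc}}$, and $\goff\in(0,1)$ is fixed. The scalars may depend on the interval.

When $\Psi(t)\ne\mathcal N$, agent $i$ allows for either observer gain at every agent outside its component. Let $\Lambda_{ik}\triangleq\{\bar L_k\}$ for $k\in\mathcal R_i$ and $\Lambda_{ik}\triangleq\{\hat L_k,NL_k\}$ for $k\notin\mathcal R_i$. With
\begin{align*}
M(\mathcal L)&\triangleq\He\bigl(\bar P^{1/2}A_e(\mathcal L)\bar P^{-1/2}\bigr),\\
\Delta_k&\triangleq-\He\bigl(P_e^{1/2}(NL_k-\hat L_k)C_kP_e^{-1/2}\bigr),
\end{align*}
the coefficients of agent $i$ are
\begin{align}
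\bar\mu_i\triangleq{}&\lambda_{\max}\bigl(M(\mathcal L^{(i)})\bigr)
+\max\Bigl\{0,\max_{k\notin\mathcal R_i}\lambda_{\max}(\Delta_k)\Bigr\},\label{eq:mu}\\
\bar c_i\triangleq{}&\|\bar P^{1/2}\mathcal IQ_w^{-1/2}\|
+\max_{k\in\mathcal N,\,H\in\Lambda_{ik}}\|P_e^{1/2}HR_{v,k}^{-1/2}\|.\label{eq:c}
\end{align}
Note that $\bar c_i>0$. These formulas cover both pairs of coefficients in~\cite[Section~IV-B]{wei}. If $\mathcal R_i=\{i\}$, then $\mathcal L^{(i)}=0$ and they give the constants denoted there by $(\bar\mu_i^{\mathrm{dis}},\bar c_i^{\mathrm{dis}})$. Otherwise, $M(\mathcal L^{(i)})$ is $M(0)-2\eta\mathcal L^{(i)}\otimes I_n$ with $\Delta_k$ added to the $k$th diagonal block for each $k\in\mathcal R_i$, and they give $(\bar\mu_i^{\mathrm{con}},\bar c_i^{\mathrm{con}})$.

For $s>0$, define the rate
\begin{equation}\label{eq:rate}
\Gamma_i(t,s)\triangleq
\begin{cases}
\frac12(\beta/s-\alpha s),&\Psi(t)=\mathcal N,\\[2pt]
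\frac12\bar\mu_i(t)s+\bar c_i(t),&\Psi(t)\ne\mathcal N.
\end{cases}
\end{equation}
The first branch decreases in $s$. In the second, $\bar\mu_i$ takes finitely many values because there are finitely many graphs on $\mathcal N$. Hence there is a constant $\kappa_0\ge0$ such that
\begin{equation}\label{eq:onesided}
\Gamma_i(t,s)-\Gamma_i(t,s')\le\kappa_0(s-s')\quad\text{for }s>s'>0.
\end{equation}

\begin{lemma}\label{lem:growth}
Suppose \eqref{eq:lmi} holds on each full-connectivity interval. Then, for every $i\in\mathcal N$, we have $\dot r\le\Gamma_i(t,r)$ a.e.\ on the set where $r>0$.
\end{lemma}

\begin{IEEEproof}
On this set, $\dot V_e=2r\dot r$ a.e. If $\Psi(t)=\mathcal N$, evaluate the quadratic form of \eqref{eq:lmi} at $(e,w,v)$. By \eqref{eq:noise} and \eqref{eq:e}, the result is $2r\dot r\le\beta-\alpha r^2$, as claimed.

Let $\Psi(t)\ne\mathcal N$. Since $\bar P=I_N\otimes P_e$, \eqref{eq:Ae} gives
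\[
M(\mathcal L)=M(\mathcal L^{(i)})+D-2\eta(\mathcal L-\mathcal L^{(i)})\otimes I_n.
\]
Here $D$ is block diagonal, with $k$th block $\Delta_k$ if $k\notin\mathcal R_i$ has an active neighbor, and zero otherwise. The matrix $\mathcal L-\mathcal L^{(i)}$ is the Laplacian of the edges outside $\mathcal R_i$, so it is positive semidefinite. Thus $M(\mathcal L)\preceq\bar\mu_iI_{Nn}$ by \eqref{eq:mu}. The norm of the block-diagonal matrix $\bar P^{1/2}JR_v^{-1/2}$ is the largest norm of its blocks, so \eqref{eq:noise} and \eqref{eq:c} give $\|\bar P^{1/2}(\mathcal Iw-Jv)\|\le\bar c_i$. With $z\triangleq\bar P^{1/2}e$, we conclude that
\[
2r\dot r=z^\top M(\mathcal L)z+2z^\top\bar P^{1/2}(\mathcal Iw-Jv)\le\bar\mu_ir^2+2\bar c_ir.
\]
Division by $2r$ gives the claim.
\end{IEEEproof}

\subsection{Decentralized Switching Rules}
\label{sec:rules}

Agent $i$ maintains the certificate $U_i\triangleq\rho_i^2$ of~\cite{wei}, given by
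\begin{equation}\label{eq:rho}
\dot\rho_i=\Gamma_i(t,\rho_i),\qquad\rho_i(0)=1.
\end{equation}
At the start of each full-connectivity interval, every $\rho_i$ is \emph{reset} to $1$. There are no other jumps. On such an interval, \eqref{eq:rho} reads $\dot U_i=\beta-\alpha U_i$, so $U_i$ decreases from $1$ toward $\beta/\alpha\in[0,\goff)$. In particular,
\begin{equation}\label{eq:full}
0<\rho_i(t)\le1\quad\text{whenever }\Psi(t)=\mathcal N.
\end{equation}
At all other times, $\rho_i$ stays positive because $\bar c_i>0$.

We consider any protocol that obeys two rules.
\begin{enumerate}
\item[(C)] A disconnected agent $i$ connects exactly when $U_i$ reaches~$1$.
\item[(D)] A connected agent $i$ may disconnect only at a time when $U_i\le\goff$.
\end{enumerate}

Algorithm~1 of~\cite{wei} is such a protocol. It connects agents by (C) and disconnects them in two ways. Under full connectivity, all agents leave when their common certificate reaches $\goff$, and each radius continues from $\sqrt{\goff}$. Otherwise, a component leaves once its membership has been constant, and all its members have had $U_j\le\goff$, throughout a waiting interval of prescribed length that includes the current time. Both cases satisfy (D), whatever that length is.

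Since $U_i(0)=1$, rule (C) immediately connects every initially disconnected agent. Thus $\Psi(0)=\mathcal N$, and time $0$ is the first reset. A run is then generated one mode change at a time. Between changes, $x$, $e$, and either $\rho_i$ or $U_i$ solve linear equations with bounded coefficients and inputs. The run is therefore defined on $[0,T)$, where $T$ is the limit of the mode-change times if there are infinitely many changes, and $T=\infty$ otherwise. Zeno behavior means $T<\infty$.

\subsection{Non-Zeno Behavior and Safety Analysis}

Define the positive constants
\begin{equation}\label{eq:delta}
\nu_i\triangleq\tfrac12\max\{\bar\mu_i^{\mathrm{dis}},0\}+\bar c_i^{\mathrm{dis}},\qquad
\delta_i\triangleq\frac{1-\sqrt{\goff}}{\nu_i}.
\end{equation}

\begin{lemma}[Non-Zeno behavior]\label{lem:zeno}
Under (C) and (D), a disconnected agent $i$ has $\rho_i\le1$, and each of its disconnected periods lasts at least $\delta_i$. Agent $i$ changes mode at most $1+2t/\delta_i$ times in $(0,t]$, and $T=\infty$.
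\end{lemma}

\begin{IEEEproof}
By (D), a disconnected period starts with $\rho_i\le\sqrt{\goff}$. During the period, there is no reset and $\mathcal R_i=\{i\}$. Rule (C) keeps $\rho_i\le1$, so
\[
\dot\rho_i=\tfrac12\bar\mu_i^{\mathrm{dis}}\rho_i+\bar c_i^{\mathrm{dis}}\le\nu_i.
\]
The period ends only when $\rho_i$ reaches $1$, which takes at least $\delta_i$. For $t<T$, agent $i$ therefore connects at most $t/\delta_i$ times in $(0,t]$, and it disconnects at most once more than it connects. Summing over the $N$ agents shows that mode changes cannot accumulate at a finite time.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~II, let $x(0)\in\mathcal B$ and $e(0)\in\Omega$. Suppose that
\begin{itemize}
\item the SOS conditions \eqref{eq:sos} hold, and
\item the recovery condition \eqref{eq:recovery} holds on each full-connectivity interval.
\end{itemize}
Consider any protocol that uses the certificates of Section~\ref{sec:rules} and obeys (C) and (D), in particular Algorithm~1 of~\cite{wei}. Then
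\begin{enumerate}
\item[(i)] $V_e(e(t))\le1$ and $x(t)\in\mathcal B\subseteq\mathcal C$ for all $t\ge0$, and
\item[(ii)] the protocol is non-Zeno.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:zeno} gives (ii). For (i), let $0=t_0<t_1<\cdots$ be the reset times, with $t_{k+1}\triangleq\infty$ if $t_k$ is the last one. By (ii), the intervals $[t_k,t_{k+1})$ cover $[0,\infty)$.

Suppose $r(t_k)\le1$, as is the case for $k=0$. For each $i$, the function $f\triangleq r-\rho_i$ is locally absolutely continuous on $[t_k,t_{k+1})$, and $f(t_k)\le0$. Where $f>0$, we have $r>\rho_i>0$, so Lemma~\ref{lem:growth}, \eqref{eq:onesided}, and \eqref{eq:rho} give
\[
\dot f\le\Gamma_i(t,r)-\Gamma_i(t,\rho_i)\le\kappa_0f\quad\text{a.e.}
\]
Lemma~\ref{lem:comparison}, applied on compact subintervals, gives the first inequality in
\[
r(t)\le\min_{i\in\mathcal N}\rho_i(t)\le1,\qquad t\in[t_k,t_{k+1}).
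\]
The second follows from \eqref{eq:full} if all agents are connected, and from Lemma~\ref{lem:zeno} if some agent is not. When $t_{k+1}$ is finite, continuity of $r$ gives $r(t_{k+1})\le1$. By induction, $V_e=r^2\le1$ for all $t\ge0$, and Proposition~\ref{prop:state} gives the rest of (i).
\end{IEEEproof}

\subsection{Relation to the Earlier Proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{wei}, and its proof invokes no result of that paper. The savings have four sources.
\begin{enumerate}
\item A disconnected agent's certificate does not involve $\alpha$ or $\mathcal L_{\mathrm{fc}}$. Lemma~\ref{lem:zeno} therefore needs neither the trace bound and recovery-time estimate of~\cite[Lemma~3]{wei} nor the timer analysis of~\cite[Lemma~7]{wei}.
\item We differentiate $r$ only where $r>\rho_i>0$. The Dini-derivative estimate at $e=0$ in~\cite[Lemma~4 and Appendix~I]{wei} is never needed.
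\item One comparison runs from each reset to the next, across the release and all changes of topology. It replaces the separate comparisons of~\cite[Lemmas~2 and~5]{wei} and the induction over intervals of constant topology. Treating an isolated agent as a component also merges the two cases of~\cite[Lemma~6]{wei}.
\item The SOS inequality remains valid outside $\mathcal B$, so the same comparison lemma proves state invariance. No barrier theorem is imported, and the condition $\nabla b\ne0$ on $\partial\mathcal B$ is not used.
\end{enumerate}

Rule (D) places no condition on the other members of a component. The waiting time may thus be zero, and agents may leave one at a time. They may also act on outdated reports that their neighbors are ready, provided each checks its own current certificate before leaving. Asynchronous disconnection and delayed readiness reports are listed as future work in~\cite{wei}. Theorem~\ref{thm:main} establishes safety and non-Zeno behavior for these variants, as long as each agent still learns the topology of its component without delay.

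\section{Conclusion and Future Work}

We gave a short proof of the safety and non-Zeno theorem of~\cite{wei} under its original hypotheses. The gap between the connection and release thresholds excluded Zeno behavior, and a single comparison lemma bounded both the estimation error and the barrier function. The argument applied to every disconnection rule satisfying (D). It does not determine which of these rules uses the least communication, and it does not cover delayed topology information, under which \eqref{eq:mu} and \eqref{eq:c} need not bound the true error growth. Both questions are left for future work.

\end{document}
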